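# The Price of Adversarial Rewards in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the minimax regret of a linear bandit can grow when the reward parameter is chosen by an adversary instead of being held fixed, with the action set and the noise unchanged. In dimension $d$ the answer is a factor of $d^{1/4}$, up to logarithms. More precisely, on every action set the adversarial regret is at most the geometric mean of the stochastic regret and $d\sqrt T$, up to a factor $O(\sqrt{\log T})$. The proof rests on an offset Gaussian width that bounds the stochastic regret from below and the adversarial regret from above. We then construct action sets on which the geometric mean is attained, across the whole range of possible stochastic rates. On one of them the stochastic regret is $\widetilde O(\sqrt{dT})$, the smallest possible, while an oblivious adversary who changes the parameter only $O(\sqrt d)$ times forces regret $\Omega(d^{3/4}\sqrt T)$.

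## 1 INTRODUCTION

Linear bandits are a basic model of learning from partial feedback when there are many actions. In round $t$ the learner picks an arm $x_t$ from a known set $\mathcal X\subset\mathbb R^d$ and sees a noisy reward with mean $\langle x_t,\theta_t\rangle$. In the *stochastic* problem $\theta_t$ is the same in every round. In the *adversarial* problem it may vary arbitrarily. In both, the learner competes with the best fixed arm.

On familiar action sets the two problems are about equally hard. Both have minimax regret $\Theta(\sqrt{dT})$ with $d$ unrelated arms (Audibert and Bubeck, 2009). Both have regret $\widetilde\Theta(d\sqrt T)$ on the worst action set (Dani et al., 2008; Bubeck et al., 2012). Accordingly, adversarial lower bounds are usually proved with a stationary instance.

Existing results do not say whether this agreement holds on every action set. The general bounds place both regrets between $\sqrt{dT}$ and $d\sqrt{T\log T}$, which leaves room for a ratio of order $\sqrt d$. Yet, to our knowledge, no action set was known on which the adversarial problem is harder by any power of $d$.

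In this paper we show that the largest possible ratio is $\widetilde\Theta(d^{1/4})$. Our contributions are the following.

- We define the *offset width* $\omega$ of an action set and give an algorithm with adversarial regret $O(\sqrt{d(\omega\vee1)T\log T})$. The offset width is at most $\min\{d,\log|\mathcal X|\}$.
- We show that the stochastic regret on every action set is at least of order $\min\{T,(\omega+\sqrt d)\sqrt T\}$. The two results bound the ratio by $O(d^{1/4}\sqrt{\log T})$.
- We construct action sets that attain this ratio up to logarithms, at horizons polynomial in $d$. The adversary is oblivious and piecewise stationary, and its change points are known to the learner.

## 2 PRELIMINARIES

Throughout, $\mathcal X$ is a finite set spanning $\mathbb R^d$, and $T\ge d\ge2$. Our theorems do not depend on $|\mathcal X|$. We write $\Lambda=\log(eT)$, and $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean, $\|v\|_A^2=v^\top Av$, and $g$ is a standard Gaussian vector. For a distribution $p$ on vectors, let $\bar p=\sum_xp_xx$ and $A(p)=\sum_xp_xxx^\top$.

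We use the usual normalization that mean rewards lie in $[-1,1]$:
$$\Theta=\{\theta:\ |\langle x,\theta\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
The learner observes $y_t=\langle x_t,\theta_t\rangle+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,1)$ variables. Its regret is
$$\max_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\langle x-x_t,\theta_t\rangle .$$
Let $\mathcal R_T^{\rm adv}$ be the minimax regret over sequences $\theta_1,\dots,\theta_T\in\Theta$ fixed in advance. Let $\mathcal R_T^{\rm sto}$ be the minimax regret over constant sequences. Then $\mathcal R_T^{\rm sto}\le\mathcal R_T^{\rm adv}\le2T$. The gap of an arm is $\Delta_\theta(x)=\max_{x'\in\mathcal X}\langle x'-x,\theta\rangle$.

We use two classical facts.

**Optimal design** (Kiefer and Wolfowitz, 1960). If a finite set $\mathcal Z$ spans a space of dimension $k\ge1$, there is a distribution $\lambda$ on at most $k^2$ of its points with $zz^\top\preceq kA(\lambda)$ for all $z\in\mathcal Z$.

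**Gaussian concentration.** If $\|v\|^2\le V$ for all $v$ in a set, then $\sup_v\langle g,v\rangle$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2V)}$.

Both regrets, and the width defined in Section 4, are invariant under invertible linear maps of $\mathcal X$. In the general results we may therefore assume that
$$\|x\|\le1\ \text{ on }\mathcal X,\qquad A(\lambda_0)=I/d\ \text{ for some distribution }\lambda_0\text{ on }\mathcal X.\tag{1}$$
Taking traces shows that $\lambda_0$ is supported on unit vectors.

## 3 MOTIVATING EXAMPLES

We begin with action sets on which an adversary gains a polynomial factor. Let $m$ be a power of two, let $1\le D\le m$, and put $d=D(m+1)$ and $B=60dD^3$. View $\mathbb R^d$ as $D$ ordered blocks, each a copy of $\mathbb R^m\times\mathbb R$.

Start from the rows of an $m\times m$ Hadamard matrix and their negatives. Extend them to a maximal set $\mathc W\subset\{\pm1\}^m$ whose distinct elements have inner product at most $m/5$. By maximality,
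$$\max_{w\in\mathcal W}\langle w,z\rangle\ge m/5\qquad\text{for every }z\in\{\pm1\}^m.\tag{2}$$
Each block $j$ carries two kinds of vectors, both zero outside that block:

- the *codewords* $c_j(w)=(w/m,-2)$, for $w\in\mathcal W$;
- the *probes* $(\pm e_l,-3)$, for $l\in[m]$.

An arm is specified by a set $S\subseteq[D]$ of *idle* blocks, an element $w_j\in\mathcal W$ for each $j\notin S$, and a vector $q$. Here $q$ is either $0$ or a probe in a block that comes strictly after some idle block. The arm is
$$x(S,w,q)=\sum_{j\notin S}c_j(w_j)+B|S|\,q .$$
Let $\mathcal X_{m,D}$ be the set of all such arms. It contains every $c_j(w)$, so it spans $\mathbb R^d$.

**Proposition 1.** *If $T\ge d^4$, then $\mathcal R_T^{\rm sto}(\mathcal X_{m,D})\le Cm\sqrt T\,\Lambda$.*

**Proposition 2.** *If $T\ge Cd^{21}$, then $\mathcal R_T^{\rm adv}(\mathcal X_{m,D})\ge m\sqrt{DT}/500$. This holds even for sequences that change only at $D$ known times.*

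Finding a good codeword in one block costs regret of order $m\sqrt T$. A fixed parameter can impose this cost in only a few blocks at once. If a block carries only a weak signal, leaving it idle is cheap, and doing so permits long probes that measure the later blocks very accurately. A parameter can make idling expensive without rewarding a probe only by singling out one codeword, and then that block is easy.

An adversary can treat the blocks in turn. It poses a fresh hard problem in block $j$ for $T/D$ rounds. It then rewards the solution strongly for the rest of the game and moves to block $j+1$. One arm is optimal throughout, and the $D$ costs of order $m\sqrt{T/D}$ add up. With $D=m$ the ratio of the two regrets is $\widetilde\Omega(d^{1/4})$.

## 4 EXPERIMENTAL DESIGN FOR ADVERSARIAL REWARDS

### 4.1 Offset Width

Consider a matrix $M\in\mathbb R^{d\times d}$ and an affine function $\psi(x)=a-\langle x,\theta\rangle$, with $a\in\mathbb R$ and $\theta\in\sqrt T\,\Theta$. Call the pair $(M,\psi)$ *admissible* if
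$$\|Mx\|^2\le\psi(x)\qquad\text{for all }x\in\mathcal X .$$
Its *value* is $\mathbb E\max_{x\in\mathcal X}[\langle g,Mx\rangle-\psi(x)]$. The *offset width* $\omega=\omega_T(\mathcal X)$ is the supremum of the values of admissible pairs.

One can read $\langle g,Mx\rangle$ as an unknown reward and $\psi(x)$ as a known price. Admissibility says that the price of each arm covers the information that the arm gives about $g$. The value is what a player who already knows $g$ can earn at these prices.

**Proposition 3.** *We have $0\le\omega\le\min\{d/4,\ \tfrac12\log|\mathcal X|\}$. Under (1), $\mathbb E\max_x\langle g,x\rangle\le2\sqrt\omega$.*

### 4.2 Algorithm Overview

**Algorithm 1** (in the coordinates (1))

Set $K=\omega\vee1$, $\gamma=\sqrt{d\Lambda/T}$ and $\beta=\sqrt{KT/(d\Lambda)}$. If $\gamma>1/2$, play arbitrarily. Otherwise set $L_1=0$ and $\Sigma_1=(20\Lambda d/\gamma)^2I$, and for $t=1,\dots,T$:

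1. Let $X_t(g)=\arg\max_{x\in\mathcal X}\langle x,L_t+\Sigma_t^{1/2}g\rangle$ and $\bar x_t=\mathbb E_gX_t(g)$.
2. With $Q(p)=(1-\gamma)A(p)+\gamma I/d$, let $p_t$ be a distribution on $\mathcal X$ that minimizes
$$\max_{\theta\in\Theta}\langle\bar x_t-\bar p,\theta\rangle+\beta\operatorname{tr}\big(\Sigma_t^{-1}Q(p)^{-1}\big).\tag{3}$$
3. Play $x_t\sim(1-\gamma)p_t+\gamma\lambda_0$ and observe $y_t$.
4. Let $b_t=Q(p_t)^{-1}x_t$, $L_{t+1}=L_t+y_tb_t$ and $\Sigma_{t+1}=\Sigma_t+b_tb_t^\top$.

Step 1 computes the mean action of a perturbed leader. Step 2 finds a design with nearly the same mean that keeps the variance of the next estimate small relative to the variance accumulated so far.

**Key Theoretical Tools:** The optimality conditions of (3) produce an admissible pair, with the dual variable supplying the price. The second-order term in the regret of the perturbed leader is bounded using the value of this pair, and hence by $\omega$ plus a term that sums to a log-determinant. In the other direction, every admissible pair defines a Gaussian prior on stochastic instances under which exploration does not pay for itself.

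### 4.3 Main Regret Bounds

**Theorem 1.** *For every $\mathcal X$, Algorithm 1 has regret at most $70\sqrt{d(\omega\vee1)T\Lambda}$. This holds even if $\theta_t$ depends on the history before round $t$.*

**Theorem 2.** *For every $\mathcal X$,*
$$\mathcal R_T^{\rm sto}\ \ge\ \max\Big\{\frac{\sqrt{dT}}{50},\ \frac{\min\{T,\omega\sqrt T\}}{240}\Big\}.$$

Eliminating $\omega$ and comparing with the examples of Section 3 gives our main result.

**Theorem 3.** *For every $\mathcal X$ and every $T\ge d$,*
$$\mathcal R_T^{\rm adv}\ \le\ C\sqrt{\Lambda\cdot d\sqrt T\cdot\mathcal R_T^{\rm sto}}\qquad\text{and}\qquad \mathcal R_T^{\rm adv}\ \le\ Cd^{1/4}\sqrt\Lambda\ \mathcal R_T^{\rm sto}.$$
*For $T\ge Cd^{21}$, the first inequality is tight up to a factor $C\Lambda$ on every $\mathcal X_{m,D}$. Moreover,*
$$\mathcal R_T^{\rm adv}(\mathcal X_{m,m})\ \ge\ c\,d^{1/4}\Lambda^{-1}\,\mathcal R_T^{\rm sto}(\mathcal X_{m,m}).$$

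As $D$ ranges from $m$ down to $1$, the parameter $m$ ranges from about $\sqrt d$ to about $d$. The geometric mean is therefore the right bound over the entire range of stochastic rates. All proofs are in the appendix.

## 5 DISCUSSION AND PRIOR ART

| | Prior art | This paper |
|---|---|---|
| Adversarial regret on $\mathcal X$ | $\widetilde O\big(\sqrt{dT\min\{d,\log\lvert\mathcal X\rvert\}}\big)$ | $\widetilde O\big(\sqrt{dT(\omega\vee1)}\big)$ |
| $\mathcal R_T^{\rm adv}/\mathcal R_T^{\rm sto}$ on every $\mathcal X$ | $\widetilde O(d^{1/2})$ | $\widetilde O(d^{1/4})$ |
| $\mathcal R_T^{\rm adv}/\mathcal R_T^{\rm sto}$ on some $\mathcal X$ | no polynomial gap known to us | $\widetilde\Omega(d^{1/4})$ |

**Stochastic and Adversarial Linear Bandits:** The general adversarial bounds are due to Bubeck et al. (2012). The $d\sqrt T$ stochastic lower bounds are due to Dani et al. (2008) and Rusmevichientong and Tsitsiklis (2010). The adversarial problem is often posed without observation noise. It can then be easier than the noisy stochastic problem, as it is on the Euclidean ball; see Shamir (2015) and Lattimore and Szepesvári (2020, Chapter 29). We use the same noise in both problems so that only stationarity differs. Theorem 1 also covers the noiseless problem, since the learner can add noise itself.

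**General Decision Making:** Foster et al. (2022) show that adversarial regret is governed by the decision-estimation coefficient of the convex hull of the model class. Linear models are convex, so this coefficient does not distinguish our two problems. Their upper bound also involves the logarithm of the number of decisions, which here can be of order $d$. Theorem 3 shows that this term hides a real polynomial difference, and determines its size.

**Geometry-Dependent Guarantees:** Wagenmaker et al. (2021) bound stochastic regret by Gaussian widths of sets of near-optimal arms. Our proof of Proposition 1 uses their technique of running, in each phase, a design that is priced by estimated gaps and is uniformly accurate on the near-optimal arms. The value of informative suboptimal arms was shown by Lattimore and Szepesvári (2017). Maiti et al. (2026) study Gaussian width and adaptivity in best arm identification. These works concern a fixed parameter. The width $\omega$ resembles the offset complexities of Liang et al. (2015), with the quadratic offset replaced by an affine majorant. Lemma 3 below is a version of a standard adaptive sensing bound (Arias-Castro et al., 2013). The $\sqrt{dT}$ term of Theorem 2 is a routine change of measure, included for completeness.

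**Perturbed Leaders:** Our analysis uses the Gaussian smoothing potential of Abernethy et al. (2014). Adapting to an accumulated second-moment matrix is familiar from Duchi et al. (2011), and perturbations built from the losses appear in van Erven et al. (2014). Wei (2026) obtains $\sqrt T$ regret with perturbed leaders on general action sets. Choosing the sampling distribution by a convex program follows exploration by optimization (Lattimore and György, 2021). The optimality conditions of (3) are an instance of the equivalence theorem of Kiefer (1974). The new step is to turn those conditions into a hard stochastic instance on the same action set.

**Remaining Questions:** Our bounds on the largest ratio differ by a factor of order $\Lambda^{3/2}$, and we have not optimized the horizon $d^{21}$. We make no claim about running time. Finally, we use the full parameter set $\Theta$, and the answer may differ when the learner knows that the parameters lie in a smaller convex set.

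## A Offset Width Results

**Proof of Proposition 3.** The pair $(0,0)$ is admissible, so $\omega\ge0$. For any admissible pair,
$$\langle g,Mx\rangle-\psi(x)\le\langle g,Mx\rangle-\|Mx\|^2\le\|g\|^2/4,$$
which gives $\omega\le d/4$. For each $x$ we have $\mathbb E\exp(2\langle g,Mx\rangle-2\|Mx\|^2)=1$. Summing over $x$ and applying Jensen's inequality gives $\omega\le\frac12\log|\mathcal X|$.

Let $s=\mathbb E\max_x\langle g,x\rangle\ge0$. Under (1), the pair $(sI/2,\ s^2/4)$ is admissible and has value $s^2/4$. Hence $s\le2\sqrt\omega$. ∎

## B Regret Bound Proofs

If $\gamma>1/2$, then $2T\le4\sqrt{dT\Lambda}$ and Theorem 1 is trivial. Assume $\gamma\le1/2$. Define
$$\Phi(L,\Sigma)=\mathbb E_g\max_x\langle x,L+\Sigma^{1/2}g\rangle,$$
and write $Q_t=Q(p_t)$, $M_t=\Sigma_t^{-1/2}Q_t^{-1}$ and $V_t=\operatorname{tr}(\Sigma_t^{-1}Q_t^{-1})$. Since $Q_t\succeq\gamma I/d$ and $\Sigma_t\succeq\Sigma_1$,
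$$\|b_t\|\le d/\gamma\le T,\qquad\|b_t\|_{\Sigma_t^{-1}}\le\|b_t\|_{\Sigma_1^{-1}}\le1/(20\Lambda).\tag{4}$$

**Lemma 1.** *In every round,*
$$\max_{\theta\in\Theta}\langle\bar x_t-\bar p_t,\theta\rangle\le\beta V_t\qquad\text{and}\qquad\mathbb E_g\langle g,M_tX_t(g)\rangle\le\beta V_t+2\omega/\beta .$$

**Proof.** We drop the index $t$. Before maximizing over $\theta$, the objective (3) is convex in $p$ and linear in $\theta$, and both range over compact convex sets. So the minimizer $p$ belongs to a saddle point $(p,\vartheta)$.

The derivative of the trace with respect to $p_x$ is $-(1-\gamma)\|Mx\|^2$. First-order optimality of $p$ gives, for every $x\in\mathcal X$,
$$\langle x,\vartheta\rangle+\beta(1-\gamma)\|Mx\|^2\le\langle\bar p,\vartheta\rangle+\beta(1-\gamma)\operatorname{tr}(M^\top MA(p)).$$
As $(1-\gamma)A(p)\preceq Q$ and $\operatorname{tr}(M^\top MQ)=V$, the last term is at most $\beta V$. Therefore
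$$\tfrac\beta2\|Mx\|^2\le f(x):=\beta V+\langle\bar p-x,\vartheta\rangle\qquad\text{on }\mathcal X .$$

The function $f$ is affine, so $f(\bar x)\ge0$. By the choice of $\vartheta$,
$$f(\bar x)=\beta V-\max_{\theta\in\Theta}\langle\bar x-\bar p,\theta\rangle.$$
This proves the first claim. Since $0\in\Theta$, it also shows that $f(\bar x)\le\beta V$.

Since $K\le d$, we have $\beta\le\sqrt T$, and so the pair $(\beta M/2,\beta f/2)$ is admissible. Thus
$$\tfrac\beta2\,\mathbb E_g\big[\langle g,MX(g)\rangle-f(X(g))\big]\le\omega.$$
The second claim follows because $\mathbb E_gf(X(g))=f(\bar x)\le\beta V$. ∎

**Lemma 2.** *Let $\Sigma\succ0$, $\|b\|\le T$ and $\alpha:=\|b\|_{\Sigma^{-1}}\le1/(20\Lambda)$. Put $\chi(s)=\Phi(L+sb,\Sigma)$ and $X(g)=\arg\max_x\langle x,L+\Sigma^{1/2}g\rangle$. Then*
$$\chi'(0)=\mathbb E\langle X(g),b\rangle,\qquad\chi''(0)=\mathbb E\big[\langle g,\Sigma^{-1/2}b\rangle\langle b,X(g)\rangle\big].$$
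*If $y\sim\mathcal N(\mu,1)$ with $|\mu|\le1$, then*
$$\mathbb E\,\Phi(L+yb,\Sigma+bb^\top)\le\chi(0)+\mu\chi'(0)+5\chi''(0)+2/T .$$

**Proof.** We may assume $b\ne0$. The maximizer is almost surely unique. Differentiating and then shifting the Gaussian gives
$$\chi'(s)=\mathbb E\big[\langle X(g),b\rangle\exp(s\langle g,\Sigma^{-1/2}b\rangle-s^2\alpha^2/2)\big],$$
which yields both formulas.

**Stability of the second derivative:** Split $g$ into its component along $\Sigma^{-1/2}b$ and the rest. This gives $\chi(s)=\mathbb EF(s+\zeta/\alpha)$, where $\zeta\sim\mathcal N(0,1)$ and $F$ is convex and $\|b\|$-Lipschitz. Let $h$ be the density of $\zeta/\alpha$. Then
$$\chi''(s)=\int h(r-s)\,F''(dr),$$
where $F''$ is a nonnegative measure of mass at most $2T$.

Let $s_0=5\sqrt\Lambda$ and $|s|\le s_0$, and note that $\alpha s_0\le1/4$. If $|r|\le1/(\alpha^2s_0)$, then $h(r-s)\le e\,h(r)$. Otherwise $|r-s|\ge1/(2\alpha^2s_0)$, and so $h(r-s)\le\exp(-1/(8\alpha^2s_0^2))\le e^{-2\Lambda}$. Hence
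$$\chi''(s)\le e\,\chi''(0)+2Te^{-2\Lambda}\qquad\text{for }|s|\le s_0 .$$

**Taking expectations:** We have $\mathbb E\,\Phi(L+yb,\Sigma+bb^\top)=\mathbb E\chi(Z)$ with $Z\sim\mathcal N(\mu,2)$. Here $\mathbb EZ^2\le3$ and $\mathbb P(|Z|>s_0)\le2e^{-4\Lambda}$. Bound $\chi(Z)-\chi(0)-Z\chi'(0)$ by Taylor's theorem when $|Z|\le s_0$, and by $2T|Z|$ otherwise. By Cauchy–Schwarz, its expectation is at most
$$\tfrac{3e}2\chi''(0)+3Te^{-2\Lambda}+2\sqrt6\,Te^{-2\Lambda}\le5\chi''(0)+2/T.\qquad∎$$

**Proof of Theorem 1.** Let $\Phi_t=\Phi(L_t,\Sigma_t)$. Let $\mathbb E_t$ denote expectation given $\theta_t$ and the history before round $t$. Then $\mathbb E_t[y_tb_t]=\theta_t$ and $\mathbb E_t[b_tb_t^\top]=Q_t^{-1}$.

**One round:** By (4), Lemma 2 applies conditionally on $x_t$. Averaging over $x_t$ and then using Lemma 1,
$$\begin{aligned}\mathbb E_t\Phi_{t+1}-\Phi_t&\le\langle\bar x_t,\theta_t\rangle+5\,\mathbb E_g\langle g,M_tX_t(g)\rangle+2/T\\&\le\langle\bar x_t,\theta_t\rangle+5\beta V_t+10\omega/\beta+2/T .\end{aligned}$$
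Lemma 1 also gives $\langle\bar x_t,\theta_t\rangle\le\mathbb E_t\langle x_t,\theta_t\rangle+2\gamma+\beta V_t$.

**Summing the variances:** Put $\alpha_t=\|b_t\|_{\Sigma_t^{-1}}\le1$. Then $\mathbb E_t\alpha_t^2=V_t$, and
$$\log\det\Sigma_{t+1}-\log\det\Sigma_t=\log(1+\alpha_t^2)\ge\alpha_t^2/2 .$$
By (4), $\Sigma_{T+1}\preceq(1+T)\Sigma_1$. Hence $\sum_t\mathbb EV_t\le2d\Lambda$.

**Total regret:** For each fixed $x\in\mathcal X$,
$$\mathbb E\Phi_{T+1}\ge\mathbb E\langle x,L_{T+1}\rangle=\mathbb E\sum_t\langle x,\theta_t\rangle.$$
Proposition 3 gives $\Phi_1\le40\sqrt{d\omega T\Lambda}$. The regret is therefore at most
$$40\sqrt{d\omega T\Lambda}+12\beta d\Lambda+10\omega T/\beta+2\gamma T+2\le70\sqrt{dKT\Lambda}.\qquad∎$$

## C Lower Bounds

**Lemma 3.** *Let $z$ have independent coordinates, each standard Gaussian or uniform on $\{\pm1\}$. Suppose a learner adaptively chooses bounded vectors $u_t$ and observes $\sigma\langle u_t,z\rangle+\eta_t$. Let $\mathcal F_t$ consist of its internal randomness, which is independent of $z$, and its first $t$ observations. Then*
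$$\mathbb E\big\|\mathbb E[z\mid\mathcal F_t]\big\|^2\le\sigma^2\sum_{s\le t}\mathbb E\|u_s\|^2 .$$

**Proof.** Each $z_l$ is centered and $1$-sub-Gaussian. By the variational formula for relative entropy, a law with mean $\mu$ has divergence at least $\mu^2/2$ from the law of $z_l$. Let $P_z$ be the law of $\mathcal F_t$ given $z$, and let $z^{(l)}$ be $z$ with coordinate $l$ set to zero. Then
$$\mathbb E\big[\mathbb E[z_l\mid\mathcal F_t]^2\big]\le2I(z_l;\mathcal F_t)\le2I(z_l;\mathcal F_t\mid z^{(l)})\le2\,\mathbb E\,\mathrm{KL}(P_z\|P_{z^{(l)}})=\sigma^2\sum_{s\le t}\mathbb Eu_{s,l}^2 .$$
The second inequality uses independence of the coordinates. Now sum over $l$. ∎

**Proof of Theorem 2.** Fix a learner, and let $\mathcal R$ be its worst-case regret over constant sequences in $\Theta$.

**The dimension term:** Work in the coordinates (1). Draw $x^*\sim\lambda_0$ and set $\theta=\epsilon x^*\in\Theta$, where $\epsilon=\frac18\sqrt{d/T}$. The regret is $\epsilon T(1-\mathbb EG)$, with $G=\frac1T\sum_t\langle x_t,x^*\rangle\in[-1,1]$.

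Let $P$ be the joint law of $x^*$ and the history. Let $P_0$ be the same law when the rewards are generated with $\theta=0$. Under $P_0$, the arm $x_t$ is independent of $x^*$, so $\mathbb E_0\langle x_t,x^*\rangle^2\le1/d$. Thus $\mathbb E_0G\le1/\sqrt2$ and $\mathrm{KL}(P_0\|P)\le T\epsilon^2/(2d)=1/128$. Pinsker's inequality gives $\mathbb EG\le1/\sqrt2+1/8$. Hence $\mathcal R\ge\sqrt{dT}/50$.

**A Gaussian prior:** Assume $\omega>0$. Take an admissible pair $(M,\psi)$ with value at least $\omega/2$, and write $\psi(x)=a-\langle x,\theta\rangle$. The pair $(M/2,\psi/4)$ is also admissible, and its value is at least $\omega/4+\min_x\psi(x)/4$. So $\min_x\psi(x)\le4\omega$, and therefore
$$\max_x\psi(x)\le\Psi:=4\omega+2\sqrt T .$$
Set $\sigma=1/(10\Psi)$, draw $z\sim\mathcal N(0,I)$, and let $\theta_z=\sigma(M^\top z+\theta)$. Up to an additive constant, the mean reward of $x$ is $\sigma[\langle z,Mx\rangle-\psi(x)]$.

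Let $u_t=Mx_t$ and $U=\sum_t\mathbb E\|u_t\|^2$. By Lemma 3, Cauchy–Schwarz and admissibility,
$$\sum_t\mathbb E\langle z,u_t\rangle\le\sigma\sqrt U\sum_t\sqrt{\mathbb E\|u_t\|^2}\le\sigma\sqrt T\,U\le U\le\sum_t\mathbb E\psi(x_t).$$
So the learner's total expected value of $\langle z,Mx_t\rangle-\psi(x_t)$ is at most zero. Its Bayes regret is thus at least $\sigma T\omega/2\ge\min\{T,\omega\sqrt T\}/120$.

**Truncation:** Let $\Xi=\max_x|\langle z,Mx\rangle|$. We have $\mathbb E\max_x\langle z,Mx\rangle\le\omega+\Psi\le2\Psi$ and $\|Mx\|^2\le\Psi$. Gaussian concentration gives
$$\mathbb P(\Xi>2\Psi+s)\le2e^{-s^2/(2\Psi)},$$
and in particular $(\mathbb E\Xi^2)^{1/2}\le4\Psi$.

All mean rewards are at most $\sigma(\Xi+\Psi)$ in absolute value, so $\theta_z\in\Theta$ whenever $\Xi\le9\Psi$. By Cauchy–Schwarz, the complementary event contributes at most
$$2T\cdot\tfrac12\cdot\sqrt2\,e^{-49\Psi/4}\le2Te^{-24\sqrt T}\le1/50\le\mathcal R$$
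to the Bayes regret. The Bayes regret is therefore at most $2\mathcal R$, which proves the second bound. ∎

**Proof of Proposition 2.** Let $n=\lfloor T/D\rfloor$, $\mu=1/(11BD)$ and $\sigma=m/(30\sqrt n)$. Since $D^2\le d$ and $Dm\le d$, we have $B^3D^3m^2\le60^3d^{10}$. The assumption on $T$ thus ensures that
$$\sigma\le\mu/(B^2D^2m).\tag{5}$$

**The adversary:** Draw $z_1,\dots,z_D$ independently and uniformly from $\{\pm1\}^m$. Let $w_j^*$ maximize $\langle w,z_j\rangle$ over $\mathcal W$, with a fixed rule for ties. There are $D$ phases of $n$ rounds each, and the parameter is $0$ in any remaining rounds. In phase $j$ the parameter is

- $\mu(3w_i^*,1)$ in each block $i<j$;
- $(\sigma z_j,0)$ in block $j$;
- $0$ in the later blocks.

Codewords have mean at most $5\mu$ in absolute value, and probes at most $6\mu$. Every arm therefore has mean at most $5\mu D+6\mu BD\le1$ in absolute value.

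**One arm is always optimal:** Consider phase $j$. In a block $i<j$, every codeword has mean at most $\mu$, with equality for $w_i^*$, and every probe has mean at most $0$. In block $j$ the best codeword is $w_j^*$, and its mean is at least $\sigma/5$ by (2).

Call a round *probing* if its arm uses a probe in block $j$. Such an arm leaves an earlier block idle. Its mean is therefore below that of $x^*=x(\emptyset,w^*,0)$ by at least $\mu-BD\sigma\ge\mu/2$. It follows that $x^*$ is optimal in every round of every phase, and the regret is the sum of the gaps of the arms played.

**Regret in one phase:** Condition on $z_1,\dots,z_{j-1}$ and on the history before phase $j$, which are independent of $z_j$. Let $u_t$ consist of the first $m$ coordinates of block $j$ of $x_t$. The mean reward is a known quantity plus $\sigma\langle u_t,z_j\rangle$. In a probing round, $\|u_t\|\le2BD$. In any other round, $\|u_t\|^2\le1/m$ and the gap is at least $\sigma(1/5-\langle u_t,z_j\rangle)$.

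Let $N$ be the expected number of probing rounds in the phase. If $N\ge n/(4B^2D^2m)$, then by (5) the regret of the phase is at least $\mu N/2\ge\sigma n/8$.

Otherwise $N\le n/4$ and $\sum_t\mathbb E\|u_t\|^2\le2n/m$. Lemma 3 and Cauchy–Schwarz then give, for each round $t$ of the phase,
$$\mathbb E\big[\langle u_t,z_j\rangle\mathbf 1\{t\text{ is not probing}\}\big]\le\sigma\sqrt{2n}/m\le1/20 .$$
So the regret of the phase is at least $\sigma[(n-N)/5-n/20]\ge\sigma n/10$.

The total expected regret is at least $D\sigma n/10=Dm\sqrt n/300\ge m\sqrt{DT}/500$. Some fixed choice of $z_1,\dots,z_D$ does at least as well as this average. ∎

## D Stochastic Regret on the Examples

Here $\mathcal X=\mathcal X_{m,D}$, and we identify an arm with its description $(S,w,q)$. Fix $\theta\in\Theta$ and $\epsilon\in[1/T,2]$, and let $\mathcal Y=\{x:\Delta_\theta(x)\le\epsilon\}$. We first split the arms of $\mathcal Y$ into three parts: one that is cheap to probe, one of low dimension, and one that takes few values.

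**Lemma 4.** *There are a set $J$ of blocks and a subspace $E$ with $\dim E\le Cm\Lambda$ such that the following hold.*

*(a) Every $x=x(S,w,q)\in\mathcal Y$ satisfies $x-u(x)-B|S|q\in E$, where $u(x)=\sum_{j\in J\setminus S}c_j(w_j)$.*

*(b) If $J\neq\emptyset$, there are an integer $s\ge1$, an arm $x^0$, and arms $x^q=x^0+Bsq$ for all probes $q$ in the blocks of $J$. All these arms have gap at most $700BD\epsilon$ under $\theta$.*

**Proof.** Write $v(\cdot)=\langle\cdot,\theta\rangle$. Let $(\phi_j,\kappa_j)$ be block $j$ of $\theta$, and define
$$a_j=\|\phi_j\|_\infty,\qquad\nu_j=a_j+3|\kappa_j|,\qquad\pi_j=a_j-3\kappa_j .$$
Every codeword and probe of block $j$ has $|v|\le\nu_j$, and the best probe has $v=\pi_j$.

**Making a block idle:** Let $x(S,w,q)\in\mathcal Y$ and $j\notin S$. Add $j$ to $S$, and replace $q$ by $0$ if $v(q)<0$. The result is an arm, so its mean is larger by at most $\epsilon$. Hence
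$$v(c_j(w_j))\ge B\max\{v(q),0\}-\epsilon.\tag{6}$$

Call block $j$ *contested* if the arms of $\mathcal Y$ use at least two different codewords in it. Call a contested block *large* if $\nu_j>600\epsilon$, and *small* otherwise.

**Large blocks have a good probe:** In a contested block, (6) gives two distinct codewords with $v\ge-\epsilon$. They agree in at most $3m/5$ of their first $m$ coordinates. Averaging them gives $2\kappa_j\le\frac35a_j+\epsilon$, and so $a_j\le10\pi_j+15\epsilon$. If $\kappa_j\le0$, then $\nu_j=\pi_j$. If $\kappa_j>0$, then $\nu_j=2a_j-\pi_j\le19\pi_j+30\epsilon$. In both cases,
$$\pi_j\ge\nu_j/20\qquad\text{for every large block }j.\tag{7}$$

**There are few large blocks:** We claim that $\nu_j\ge2\nu_i$ whenever $j<i$ are both large. Suppose not, and take $x(S,w,q)\in\mathcal Y$ with $j\notin S$. By (6), (7) and $B\ge60$,
$$Bv(q)\le\nu_j+\epsilon<3\nu_i\le B\pi_i .$$
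Add $j$ to $S$ and replace $q$ by the best probe of block $i$. This is allowed because $j<i$. The mean increases by at least
$$-\nu_j+B(|S|+1)\pi_i-B|S|v(q)\ge-\nu_j+B\pi_i>\nu_i>\epsilon,$$
which is a contradiction.

For a probe $q$ in any block $j\ge2$, the vector $BDq$ is an arm, so $\nu_j\le1$. As $\epsilon\ge1/T$, there are at most $1+\log_2T$ large blocks.

**The decomposition:** Let $j_0$ be the first small block, if there is one, and let $J$ be the set of the other small blocks. Let $E$ be spanned by all coordinates of the large blocks and of block $j_0$, together with the codeword that $\mathcal Y$ uses in each uncontested block, if any. Then (a) holds, and
$$\dim E\le(m+1)(2+\log_2T)+D\le Cm\Lambda.$$

For (b), take $x(S,w,q_0)\in\mathcal Y$ with $j_0\notin S$. By (6), $Bv(q_0)\le601\epsilon$. Set $x^q=x(S\cup\{j_0\},w,q)$, where $q$ is $0$ or a probe in a block of $J$. These are arms because every block of $J$ comes after $j_0$. Their gaps are at most
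$$\epsilon+600\epsilon+601D\epsilon+600BD\epsilon\le700BD\epsilon.\qquad∎$$

**Lemma 5.** *There is a list of arms $(x_i)$, depending only on $\theta$ and $\epsilon$, whose cost satisfies*
$$\sum_i\big(\epsilon+\Delta_\theta(x_i)\big)\le Cm^2\Lambda^2/\epsilon+Cd^2$$
*and which has the following property. If the list is played under any fixed parameter $\theta_*$, then with probability at least $1-T^{-2}$ the least squares estimate $\hat\theta$ satisfies*
$$|\langle x,\hat\theta-\theta_*\rangle|\le\epsilon/16\qquad\text{for all }x\in\mathcal Y.$$

**Proof.** For $x\in\mathcal Y$ put $x'=x-u(x)$. Group the arms of $\mathcal Y$ by the value of $B|S|q$. There are at most $3d^2$ groups. Choose a representative in each group, and let $r(x)$ be the representative for $x$. Define
$$\mathcal Z_1=\{r(x)':x\in\mathcal Y\},\qquad\mathcal Z_2=\{x'-r(x)':x\in\mathcal Y\}\subset E .$$
Each $x\in\mathcal Y$ is the sum of $u(x)$, an element of $\mathcal Z_1$, and an element of $\mathcal Z_2$. Let $\lambda_1,\lambda_2$ be optimal designs for these two sets, as in Section 2. A set equal to $\{0\}$ needs no design.

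**The list:** Let $n=C_0(m\Lambda/\epsilon)^2$, with $C_0$ a large constant. The list contains:

- $d$ arms that span $\mathbb R^d$;
- for each support point $r(x)'$ of $\lambda_1$, with weight $\lambda$, the arm $r(x)$ repeated $\lceil n\lambda\rceil$ times;
- for each support point $x'-r(x)'$ of $\lambda_2$, with weight $\lambda$, the arms $x$ and $r(x)$, each repeated $\lceil n\lambda\rceil$ times;
- each arm of Lemma 4(b), repeated $\lceil8D^2n/B^2\rceil$ times.

Every pull costs at most $4$, so the first item and all the rounding cost at most $Cd^2$. Apart from rounding, the next two items cost at most $6n\epsilon$. The last item costs at most
$$3d\cdot(8D^2n/B^2)\cdot701BD\epsilon\le Cn\epsilon,$$
by the choice of $B$. This proves the cost bound.

**Variances:** Let $A=\sum_ix_ix_i^\top$, so that $\xi=\hat\theta-\theta_*\sim\mathcal N(0,A^{-1})$. For a probe $q$ in a block of $J$,
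$$qq^\top\preceq\frac2{B^2}\big(x^qx^{q\top}+x^0x^{0\top}\big)\preceq\frac{A}{4D^2n}.$$
Within any block we have the identity
$$(w/m,-2)=\frac1m\sum_l(w_le_l,-3)-\frac16\big[(e_1,-3)+(-e_1,-3)\big].$$
So $u(x)$ is a combination of probes in $J$ whose coefficients have absolute sum at most $2D$. It follows that $u(x)u(x)^\top\preceq A/n$.

Elements of $\mathcal Z_1$ have the form $r-u(r)$, and elements of $\mathcal Z_2$ have the form $x-r-u(x)+u(r)$. Cauchy–Schwarz therefore gives $nA(\lambda_1)\preceq4A$ and $nA(\lambda_2)\preceq12A$. By the design property,
$$\|z\|_{A^{-1}}^2\le4d/n\ \text{ on }\mathcal Z_1,\qquad\|z\|_{A^{-1}}^2\le12\dim E/n\ \text{ on }\mathcal Z_2 .$$

**Estimation error:** Apply a union bound to $\mathcal Z_1$ and to the probes. For $\mathcal Z_2$, note that $\sup\{|\langle z,\xi\rangle|:z\in E,\ \|z\|_{A^{-1}}\le1\}$ is the norm of a standard Gaussian vector of dimension $\dim E$. With probability at least $1-T^{-2}$, we obtain
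$$\max_{x\in\mathcal Y}|\langle x,\xi\rangle|\le\frac C{\sqrt n}\Big(\sqrt\Lambda+\sqrt{d\Lambda}+\dim E+\sqrt{\Lambda\dim E}\Big)\le\frac{Cm\Lambda}{\sqrt n}.$$
The last step uses $d\le2m^2$. For $C_0$ large enough, this is at most $\epsilon/16$. ∎

**Proof of Proposition 1.** Let $\Theta_1=\Theta$, $\epsilon_\ell=2^{1-\ell}$ and $\epsilon_*=m\Lambda/\sqrt T$. The learner runs the following phase for $\ell=1,2,\dots$, as long as $\epsilon_\ell\ge\epsilon_*$.

It picks $\vartheta_\ell\in\Theta_\ell$, plays the list of Lemma 5 for $(\vartheta_\ell,2\epsilon_\ell)$, and computes $\hat\theta_\ell$. With $\mathcal Y_\ell=\{x:\Delta_{\vartheta_\ell}(x)\le2\epsilon_\ell\}$, it then sets
$$\Theta_{\ell+1}=\big\{\theta\in\Theta_\ell:\ |\langle x,\theta-\hat\theta_\ell\rangle|\le\epsilon_\ell/8\text{ for all }x\in\mathcal Y_\ell\big\}.$$
After the last phase it repeatedly plays an optimal arm of some remaining parameter. It plays arbitrarily if no parameter remains, and it stops when time runs out.

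**Good event:** There are at most $C\Lambda$ phases. By Lemma 5, the true parameter $\theta_*$ lies in every $\Theta_\ell$ with probability at least $1-C\Lambda/T^2$. The complement contributes at most $C$ to the regret.

**Gap estimates:** We show by induction that, for all $\theta,\theta'\in\Theta_\ell$ and all $x\in\mathcal X$,
$$\Delta_\theta(x)\le2\max\{\Delta_{\theta'}(x),\epsilon_\ell\}.\tag{8}$$
This holds for $\ell=1$ because gaps are at most $2$. Now let $\theta,\theta'\in\Theta_{\ell+1}$. If $\Delta_{\theta'}(x)\ge\epsilon_\ell$, the claim follows from (8) at level $\ell$.

Otherwise, (8) at level $\ell$ places both $x$ and an optimal arm $x_\theta$ of $\theta$ in $\mathcal Y_\ell$. Hence
$$\Delta_\theta(x)\le\langle x_\theta-x,\theta'\rangle+\epsilon_\ell/2\le\Delta_{\theta'}(x)+\epsilon_{\ell+1},$$
which completes the induction.

**Total regret:** On the good event, (8) and Lemma 5 bound the regret of phase $\ell$ by $Cm^2\Lambda^2/\epsilon_\ell+Cd^2$. By (8), the final arm has gap at most $2\epsilon_*$. The total is at most
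$$Cm^2\Lambda^2/\epsilon_*+Cd^2\Lambda+2T\epsilon_*\le Cm\sqrt T\,\Lambda,$$
where we used $T\ge d^4$. ∎

## E Proof of Theorem 3

Suppose first that $\omega\le\sqrt T$. Theorem 2 gives $(\omega\vee1)\sqrt T\le240\,\mathcal R_T^{\rm sto}$. Substituting this into Theorem 1 gives the first inequality.

Suppose instead that $\omega>\sqrt T$. Then $\mathcal R_T^{\rm sto}\ge T/240$ by Theorem 2, and $d>\sqrt T$ by Proposition 3. The first inequality now follows from $\mathcal R_T^{\rm adv}\le2T$.

The second inequality follows from the first, because $d\sqrt T\le50\sqrt d\,\mathcal R_T^{\rm sto}$.

On $\mathcal X_{m,D}$, Proposition 1 and $d\le2Dm$ bound the right side of the first inequality by $C\Lambda m\sqrt{DT}$. Proposition 2 bounds the left side from below by $m\sqrt{DT}/500$. Finally, the two propositions give $\mathcal R_T^{\rm adv}/\mathcal R_T^{\rm sto}\ge c\sqrt D/\Lambda$, and $\sqrt D\ge(d/2)^{1/4}$ when $D=m$. ∎
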